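# Round-Optimal Distributed SVD via Local Power Iterations on Replicated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many power iterations one round of communication can replace when workers hold overlapping parts of the data. Let $p$ be the largest number such that any $p$ blocks of rows are stored together on some worker. A signed combination of local power iterations then performs $p$ global iterations per round, exactly and for all data. We prove that no protocol does better. In high dimension $d$, the optimal error of $R$-round protocols with unlimited local computation and arbitrary messages of $d^{1+o(1)}$ bits equals the error of the best polynomial of degree $Rp$. This holds for every placement of the blocks, every finite spectrum and every matrix function, and it gives the exact convergence rate for the truncated SVD. With $m$ workers that each store a fraction $\alpha$ of the rows, the best possible saving in rounds is a factor $(1+o(1))\log m/\log(1/\alpha)$. Shuffling the rows does not improve this factor. For exact protocols with smooth messages, neither does any linear block code.

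## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ be a data matrix and let $M=A^\top A$. The truncated singular value decomposition (SVD) asks for the top $k$ eigenvectors of $M$. Power iteration and its Krylov refinements find them by applying a polynomial in $M$ to a starting matrix. When the rows of $A$ are spread over $m$ workers, the standard implementation spends one round of communication on each multiplication by $M$.

`LocalPower` (Li et al., 2021) tries to get $p$ multiplications out of each round. Every worker iterates $p$ times on its own rows, and the server averages the results. The proven saving of a factor $p$ requires the normalized local matrices to be very close to the global one. The error also does not vanish in general unless $p$ is eventually reduced to one. This leads to our question:

> When can one round replace $p$ iterations, with no loss of accuracy and no assumption on the data, and how large can $p$ be?

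The natural resource to spend is storage. Distributed systems often keep several copies of their data, and replication and coding are known to let workers merge iterations (Demmel et al., 2008; Haddadpour et al., 2018). What has been missing is a converse. The multi-round lower bounds that we know for such problems restrict the algorithm to matrix-vector queries, linear spans or a fixed dependency graph.

Overlap makes these restrictions hard to remove. The usual arguments of communication complexity rely on the workers' inputs staying independent given the transcript. Here two workers may share almost all of their data, and one worker's message may cancel or decode another's.

### 1.1 Our Contributions

The *depth* of a placement is the largest $p$ such that any $p$ blocks of rows share a worker. We show that the depth is the exact value of a round.

- **All protocols.** For computing $f(M)z$, the best $R$-round protocol has the same error as the best polynomial of degree $Rp$ (Theorem 1). Only the number of bits is restricted. For the truncated SVD this determines the optimal error up to a constant factor (Theorem 2).
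- **Storage against rounds.** With $m$ workers that each store a fraction $\alpha$ of the rows, the best depth is $(1+o(1))\log m/\log(1/\alpha)$. The same limit on the saving applies when the rows are shuffled at random (Theorem 3).
- **Coded storage.** With any linear block code, a protocol with smooth real messages performs at most $\log m/\log(1/\alpha)+1$ exact iterations per round, even with nonlinear decoding (Theorem 4).

The matching algorithm uses classical ingredients, and the lower bounds are our main contribution. They are high-dimensional statements: $d$ must be at least exponential in $Rp$.

Section 2 defines the model, Section 3 gives the algorithm, and Section 4 states the theorems. Section 5 discusses extensions and limitations. The proofs are in Appendices A and B, and related work is in Appendix C.

## 2 Preliminary

**Notation.** We write $[q]=\{1,\dots,q\}$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. A *contraction* is a matrix of spectral norm at most one. The eigenvalues of $M$ are $\sigma_1\ge\sigma_2\ge\cdots$, with orthonormal eigenvectors $u_j$, and $U_k=[u_1,\dots,u_k]$. For $Z$ with $k$ orthonormal columns, $\operatorname{dist}(Z,U_k)=\|(I-ZZ^\top)U_k\|$ is the sine of the largest principal angle.

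**Placements.** The rows of $A$ are cut into $q$ blocks $A_1,\dots,A_q$ of $s\ge d$ rows each. Worker $i$ stores the blocks indexed by a set $S_i\subsetneq[q]$, and every block is stored somewhere. We write $M_S=\sum_{a\in S}A_a^\top A_a$.

**Definition 1 (Load and depth).** The *load* is $\alpha=\max_i|S_i|/q$. The *depth* is the largest $p$ such that every set of at most $p$ blocks is contained in some $S_i$.

**Protocols.** The starting vector or matrix is known to everyone. In each of $R$ rounds, all workers simultaneously send a bit string of prescribed length. A message may be any measurable function of the sender's data, the start, all messages of earlier rounds, and shared randomness. The server computes the output from the start, the messages and the randomness. We write $C$ for the total number of bits that the workers send. Computation and the server's broadcasts are free.

**Polynomial approximation.** The spectral measure of $M$ and a unit vector $z$ is $\nu=\sum_j\langle u_j,z\rangle^2\delta_{\sigma_j}$. For a function $f$ and a polynomial $\phi$ we have $\|f(M)z-\phi(M)z\|=\|f-\phi\|_{L^2(\nu)}$. The best Krylov approximation of degree $N$ therefore has error
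$$E_N(f,\nu)=\min_{\deg\phi\le N}\|f-\phi\|_{L^2(\nu)} .$$

## 3 Algorithms

Algorithm 1 evaluates a polynomial of degree $Rp$ in $R$ rounds. As in `LocalPower`, each worker runs local iterations of length $p$ and sends one $d\times k$ matrix per round. Inclusion–exclusion removes the terms that several workers would otherwise count.

---

**Algorithm 1** `OverlapPower`

1. **Input:** a placement of depth at least $p$, a start $Z_0\in\mathbb R^{d\times k}$, and $\phi(x)=\sum_{r=1}^R x^{p(R-r)}\phi_r(x)$ with $\deg\phi_r\le p$.
2. **Initialization:** $Y_0=0$.
3. For $r=1,\dots,R$:
   - **Broadcast:** the server sends $Y_{r-1}$.
   - **Local computation:** with $S(i,J)=S_i\cap\bigcap_{j\in J}S_j$, worker $i$ computes
   $$Y_r^{(i)}=\sum_{J\subseteq[i-1]}(-1)^{|J|}\Big(M_{S(i,J)}^p\,Y_{r-1}+\phi_r(M_{S(i,J)})\,Z_0\Big).$$
   - **Aggregation:** $Y_r=\sum_iY_r^{(i)}$.
4. **Output:** $Y_R$, orthonormalized if a subspace is wanted.

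---

**Lemma 1.** For every $A$, Algorithm 1 computes $Y_R=\phi(M)Z_0$.

For example, three workers that each hold two of three blocks perform two iterations per round, because
$$M^2=M_{\{1,2\}}^2+M_{\{1,3\}}^2+M_{\{2,3\}}^2-M_{\{1\}}^2-M_{\{2\}}^2-M_{\{3\}}^2 .$$

**Choosing the placement.** Table 1 lists four placements, and Lemma 2 gives the number of workers that a given depth requires.

*Table 1: Examples of placements.*

| Placement | Workers | Load | Depth |
|---|---|---|---|
| Partition | $m$ | $1/m$ | $1$ |
| Each worker omits one block | $m$ | $1-1/m$ | $m-1$ |
| One worker per tuple in $[q]^p$, $q>p$ | $q^p$ | $p/q$ | $p$ |
| Hyperplanes of projective $p$-space over $\mathbb F_g$ | $<2g^p$ | $<1/g$ | $p$ |

**Lemma 2.** Load at most $\alpha$ and depth at least $p$ require $m\ge\alpha^{-p}$. They can be achieved whenever $m>2p\,\alpha^{-p}\ln\lceil 2p^2/\alpha\rceil$. If $1/\alpha$ is a prime power, $m\ge2\alpha^{-p}$ suffices.

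**Remark 1.** The number of local runs in Algorithm 1 does not depend on $n$ or $d$, but it can be large. For the tuple placement one run suffices: worker $(a_1,\dots,a_p)$ applies $M_{\{a_p\}}\cdots M_{\{a_1\}}$, and the plain sum of these operators is $M^p$.

## 4 Optimality Analysis

We now compare Algorithm 1 with all protocols.

**Definition 2 (Optimal error).** For a class of inputs, $\mathrm{err}_R$ is the infimum, over $R$-round protocols with $C$ bits, of the largest root-mean-square error on an input in the class.

**Assumption 1 (High dimension, for degree $N$).** The placement, $R$, $k$ and the spectral parameters are fixed, $d\to\infty$, and
$$C/d\to\infty,\qquad C=o\big(d^{1+1/N}\big).$$

For example, $C=d\,(\log d)^c$ satisfies the assumption for every $c>0$ and every $N$.

**Theorem 1 (One round is worth exactly $p$ iterations).** Fix a placement of depth $p$, a finitely supported probability measure $\nu$ on $[0,\infty)$, and a real function $f$. Consider computing $f(M)z$, in Euclidean norm, over all $(A,z)$ with spectral measure $\nu$ and $\|M\|\le\max\operatorname{supp}\nu$. Under Assumption 1 with $N=Rp$,
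$$\lim_{d\to\infty}\mathrm{err}_R=E_{Rp}(f,\nu).$$

The protocol may know $\nu$ in advance. Taking $f(x)=x^T$ and a measure with more than $T$ atoms shows that the $T$-th power iterate needs exactly $\lceil T/p\rceil$ rounds for vanishing error. Taking $f(x)=1/(x+\lambda)$ covers the linear systems of ridge regression.

The next theorem treats the truncated SVD with an eigengap.

**Theorem 2 (Optimal rate for the truncated SVD).** Fix a placement of depth $p$, a rank $k$, a gap $\gamma>0$ and $\kappa\ge1+\gamma$. Let
$$\rho=\big(\sqrt{1+\gamma}-\sqrt\gamma\big)^2,$$
and fix an acute angle $\theta_0$ with $0<\tan\theta_0\le\rho$. Consider all $(A,Z_0)$ with $\sigma_{k+1}\le1$, $\;1+\gamma\le\sigma_k\le\sigma_1\le\kappa$ and $\operatorname{dist}(Z_0,U_k)\le\sin\theta_0$. Measure the error of an output $\hat Z$ by $\operatorname{dist}(\hat Z,U_k)$. Under Assumption 1 with $N=Rp$,
$$\rho^{Rp}\sin\theta_0-o(1)\;\le\;\mathrm{err}_R\;\le\;2\rho^{Rp}\tan\theta_0+o(1).$$

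For $\gamma\le1$ we have $\rho>1/6$ and $\ln(1/\rho)=\Theta(\sqrt\gamma)$. Combining Theorem 2 with Lemma 2 gives the trade-off between storage and rounds.

**Corollary 1.** Let $\gamma\le1$, $\tan\theta_0=1/6$ and $\epsilon\le1/100$. In high dimension, the optimal number of rounds for error $\epsilon$ is
$$\Theta\left(\left\lceil\frac{\log(1/\epsilon)}{p\sqrt\gamma}\right\rceil\right).$$
Among placements on $m$ workers with load at most $\alpha$, the largest depth $p$ is at most $\log m/\log(1/\alpha)$. It is asymptotic to this value as $m\to\infty$ with $\alpha$ fixed.

The hard input in Theorem 2 depends on the placement. In practice the rows are often shuffled first, as they are by Li et al. (2021). Shuffling does not change the trade-off.

**Theorem 3 (Shuffled rows).** Fix a placement of load $\alpha$ on $m$ workers. Suppose that the rows are permuted uniformly at random after $A$ is chosen, and that the mean-square error includes this randomness. Let $\bar p$ be the least positive integer with $4\mathrm e(\bar p+1)m\alpha^{\bar p}\le1$. For the problem of Theorem 2, under Assumption 1 with $N=R\bar p$,
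$$\mathrm{err}_R\ge\tfrac12\rho^{R\bar p}\sin\theta_0-o(1).$$

For fixed $\alpha$ and $m\to\infty$, we have $\bar p=(1+o(1))\log m/\log(1/\alpha)$.

Finally, we let workers store linear combinations of blocks.

**Definition 3 (Block codes and smooth protocols).** Cut $A$ into a $q\times q'$ grid of equal blocks $A_a$. A *block code* of load $\alpha<1$ gives worker $i$ the matrices $\sum_ac_aA_a$, for $c$ in a subspace $\mathcal C_i\subset\mathbb R^{qq'}$ of dimension at most $\alpha qq'$. In a *smooth protocol* the messages are real numbers, and every message and the output are $C^\infty$ functions of their permitted arguments.

Smooth protocols may use arithmetic, linear solves, QR factorizations and eigendecompositions, away from the singularities of these operations.

**Theorem 4 (Coded storage).** Fix a block code of load $\alpha$ on $m$ workers.

(a) Fix $R$ and a polynomial $\phi$ of degree $T\ge1$, and let $d\to\infty$. Suppose an $R$-round smooth protocol sends $o(d^{1+1/T})$ numbers and outputs $\phi(M)z$ on a nonempty open set of inputs $(A,z)$. Then
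$$T\le R\left(\left\lfloor\frac{\log m}{\log(1/\alpha)}\right\rfloor+1\right).$$

(b) If $q'=1$, the lower bounds of Theorems 1 and 2 hold for arbitrary protocols, with $p$ replaced throughout by $\lceil2\alpha m\rceil$.

By part (a) and Lemma 2, replication is asymptotically optimal among block codes for smooth exact computation. Part (b) is weaker but needs no smoothness: the saving is at most proportional to the total storage overhead $\alpha m$.

**Why the lower bounds hold.** We hide a product $O_T\cdots O_1x$ of random rotations in $f(M)z$, in such a way that every worker misses one of any $p+1$ consecutive factors. A worker who misses $O_1$ sends the same message for $b$ different choices of $O_1$. These choices lead to $b$ nearly orthogonal vectors $O_1x$, so the message is $b$ times shorter per vector, and we can afford to condition on it. Repeating this removes the factors one at a time. The argument tracks only a relative entropy, so it never needs the workers' inputs to be independent.

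## 5 Discussion

**Stragglers.** Suppose that any $\ell$ workers may fail to answer in each round. Redefine the depth as the largest $p$ such that any $p$ blocks are stored together on at least $\ell+1$ workers, and assume $p\ge1$. Theorems 1 and 2 remain true.

For the lower bound, silence the at most $\ell$ workers that hold some offending set of $p+1$ blocks. For the upper bound, expand the polynomials of Algorithm 1 into products of blocks. Each worker sends one partial sum for each set of at most $p$ of its blocks, and the server receives every such sum at least once. The count in Lemma 2 becomes $m\alpha^p\ge\ell+1$. At $p=1$ this is the storage bound of gradient coding (Tandon et al., 2017).

**Similar local data.** Our theorems are worst-case over the data. They do not contradict the gains of `LocalPower` or of local preconditioning when each worker's rows approximate the whole matrix well. Our hard matrices have only $O(d)$ nonzero rows, so shuffling does not put them in that regime.

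**Limitations.** Three questions remain open here.

1. The exponent $1+1/(Rp)$ forces $d$ to be at least exponential in $Rp$. A similar loss appears in multiparty pointer jumping (Viola and Wigderson, 2009). We do not know whether polynomial dimension suffices.
2. Our lower bounds also apply without a warm start, but they do not capture the additional $\log d$ term of a random start.
3. We do not know whether the logarithmic bound of Theorem 4(a) holds for approximate protocols with arbitrary messages.

## 6 Conclusion

For arbitrary data in high dimension, one round can replace $p$ power iterations if and only if any $p$ blocks of rows share a worker. Local power iterations with signed aggregation attain this limit, and no other use of local computation improves on it. With replication at a fixed load, the number of workers must therefore grow exponentially in $p$.

## References

- Abelson, H. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.
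- Afrati, F. and Ullman, J. Optimizing joins in a map-reduce environment. *EDBT*, 2010.
- Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Bakshi, A. and Narayanan, S. Krylov methods are (nearly) optimal for low-rank approximation. *FOCS*, 2023.
- Beame, P., Koutris, P., and Suciu, D. Communication steps for parallel query processing. *J. ACM*, 2017.
- Chandra, A., Furst, M., and Lipton, R. Multi-party protocols. *STOC*, 1983.
- Chen, X., Lee, J. D., Li, H., and Yang, Y. Distributed estimation for principal component analysis: an enlarged eigenspace analysis. arXiv:2004.02336, 2020.
- Demmel, J., Hoemmen, M., Mohiyuddin, M., and Yelick, K. Avoiding communication in sparse matrix computations. *IPDPS*, 2008.
- Dereziński, M., Epperly, E. N., and Meyer, R. A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
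- Dutta, S., Fahim, M., Haddadpour, F., Jeong, H., Cadambe, V., and Grover, P. On the optimal recovery threshold of coded matrix multiplication. *IEEE Trans. Inf. Theory*, 2020.
- Fan, J., Wang, D., Wang, K., and Zhu, Z. Distributed estimation of principal eigenspaces. *Ann. Statist.*, 2019.
- Flanders, H. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.
- Garber, D., Shamir, O., and Srebro, N. Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*, 2017.
- Gordon, D., Kuperberg, G., and Patashnik, O. New constructions for covering designs. *J. Combin. Designs*, 1995.
- Haddadpour, F., Yang, Y., Chaudhari, M., Cadambe, V., and Grover, P. Straggler-resilient and communication-efficient distributed iterative linear solver. arXiv preprint, 2018.
- Håstad, J. and Goldmann, M. On the power of small-depth threshold circuits. *Comput. Complexity*, 1991.
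- Lee, J. D., Lin, Q., Ma, T., and Yang, T. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*, 2017.
- Li, X., Wang, S., Chen, K., and Zhang, Z. Communication-efficient distributed SVD via local power iterations. *ICML*, 2021. arXiv:2002.08014.
- Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- Nemirovsky, A. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
- Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- Solomonik, E., Carson, E., Knight, N., and Demmel, J. Tradeoffs between synchronization, communication, and computation in parallel linear algebra computations. *SPAA*, 2014.
- Tandon, R., Lei, Q., Dimakis, A., and Karampatziakis, N. Gradient coding: avoiding stragglers in distributed learning. *ICML*, 2017.
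- Viola, E. and Wigderson, A. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*, 2009.

# Appendix

## A Proofs for Section 3

*Proof of Lemma 1.* For $j\le p$, expand $M^j$ and every $M_S^j$ into products $M_{\{a_1\}}\cdots M_{\{a_j\}}$. Fix one product, and let $H$ be the set of workers that store all of its blocks. This set is nonempty, and it equals $[m]$ when $j=0$. The coefficient of the product in the signed sum of worker $i$ is
$$\mathbf 1[i\in H]\sum_{J\subseteq H\cap[i-1]}(-1)^{|J|}=\mathbf 1[i=\min H].$$
Every product is therefore counted once, and $Y_r=M^pY_{r-1}+\phi_r(M)Z_0$. ∎

*Proof of Lemma 2.* A tuple of $p$ independent uniform blocks lies in a given $S_i$ with probability at most $\alpha^p$. It always lies in some $S_i$, so $m\alpha^p\ge1$.

For the first construction, let $q=\lceil2p^2/\alpha\rceil$ and give each worker $\lfloor\alpha q\rfloor$ random blocks, independently of the other workers. A worker covers a fixed $p$-set with probability at least
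$$\Big(\frac{\alpha q-p}{q}\Big)^p\ge\alpha^p\Big(1-\frac1{2p}\Big)^p\ge\frac{\alpha^p}2 .$$
Some $p$-set is uncovered with probability at most $q^p\exp(-m\alpha^p/2)<1$.

If $g=1/\alpha$ is a prime power, take the points of projective $p$-space over $\mathbb F_g$ as blocks and its hyperplanes as workers. Any $p$ points lie on a hyperplane. There are $(g^{p+1}-1)/(g-1)<2g^p$ hyperplanes, and each contains less than a fraction $1/g$ of the points. ∎

## B Proofs for Section 4

### B.1 Useful Lemmas

A *rotation* is an element of $SO(D')$ for some $D'\ge D\ge4$. Different rotations may have different dimensions. For a law $\mu$ of a tuple of rotations, $\mathrm{KL}(\mu)$ denotes its relative entropy with respect to the product Haar measure. We write $\mathbb E_0$ for Haar expectation.

We use the following concentration inequality (Meckes, 2019, Theorem 5.17). If $F$ is $\Lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics, then under the product Haar measure, for all $x>0$,
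$$\Pr(F\ge\mathbb E_0F+x)\le\exp\big(-(D-2)x^2/(24\Lambda^2)\big).$$

**Lemma 3 (Change of measure).** For such an $F$ and any $\mu$,
$$\mathbb E_\mu F\le\mathbb E_0F+10\Lambda\sqrt{(\mathrm{KL}(\mu)+1)/D}.$$

*Proof.* Let $\Psi=D(F-\mathbb E_0F)_+^2/(96\Lambda^2)$. Under Haar measure $\Pr(\Psi\ge x)\le \mathrm e^{-2x}$, so $\mathbb E_0\mathrm e^\Psi\le2$. The variational formula for relative entropy gives $\mathbb E_\mu\Psi\le\mathrm{KL}(\mu)+\ln2$. Now apply Jensen's inequality. ∎

**Lemma 4 (Rotated copies are nearly orthogonal).** Let $X$ be a $D'\times t$ contraction. Let $\delta(O^1,\dots,O^b)$ be the Frobenius distance from $V=[O^1X,\dots,O^bX]$ to the set of contractions. Then $\delta$ is $1$-Lipschitz, and $\mathbb E_0\delta\le bt/\sqrt D$.

*Proof.* The Lipschitz bound follows from $\|X\|\le1$. Let $s_j$ be the singular values of $V$. Since $I_b\otimes X^\top X\preceq I$, the Hoffman–Wielandt inequality gives
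$$\delta^2=\sum_j(s_j-1)_+^2\le\sum_j(s_j^2-1)_+^2\le\|V^\top V-I_b\otimes X^\top X\|_F^2 .$$
The last matrix has zero diagonal blocks. Each of its other blocks has the form $X^\top OX$ with $O$ Haar, and $\mathbb E_0\|X^\top OX\|_F^2=\|X\|_F^4/D'\le t^2/D$. ∎

### B.2 Products of Rotations

This subsection contains the main estimate. Its copying step follows the round elimination of Viola and Wigderson (2009).

**Lemma 5.** Let $O_1,\dots,O_T$ be independent Haar rotations, with $T\ge2$. Let $G_1,\dots,G_T$ be fixed contractions of compatible sizes, where $G_1$ has one column. Put
$$x=O_TG_T\cdots O_1G_1 .$$
There are $T$ players, and player $l$ sees every rotation except $O_l$. Players $1,\dots,T-1$ each announce at most $C$ bits, in this order. Player $T$ then outputs a vector $y$ with $\|y\|\le1$. For every integer $b\ge1$,
$$\mathbb E|\langle y,x\rangle|\le T\sqrt{\frac{b^{T-1}}D}+10\,T\sqrt{\frac{2+TC/b}{D}} .$$
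In particular, for fixed $T$ and $C=o(D^{1+1/(T-1)})$, the expectation tends to zero uniformly over protocols.

*Proof.* We may fix the randomness of the protocol. For $l\in[T]$ put $t=b^{l-1}$. A *configuration at stage $l$* consists of:

- a contraction $X$ with $t$ columns;
- a law $\mu$ of $(O_l,\dots,O_T)$, which need not be a product;
- a deterministic protocol for players $l,\dots,T$, in which player $j$ does not see $O_j$, every announcement has at most $tC$ bits, and the output $Y$ satisfies $\|Y\|_F\le\sqrt t$.

Its score and cost are
$$\mathsf s=\frac1t\,\mathbb E_\mu\big\langle Y,\;O_TG_T\cdots O_{l+1}G_{l+1}O_lX\big\rangle,\qquad \mathsf c=\frac{\mathrm{KL}(\mu)}t .$$
We construct a random configuration at each stage, with score $\mathsf s_l$ and cost $\mathsf c_l$.

*First step: Initialization.* Take $X=G_1$. Condition the Haar law on the sign of $\langle y,x\rangle$, counting zero as positive, and multiply the output by that sign. Then $\mathbb E\mathsf s_1=\mathbb E|\langle y,x\rangle|$ and $\mathbb E\mathsf c_1\le\ln2$.

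*Second step: Remove one player.* Fix a configuration at a stage $l<T$. Draw $W=(O_{l+1},\dots,O_T)$ from its marginal under $\mu$. Then draw $O^1,\dots,O^b$ independently from the conditional law of $O_l$ given $W$. Each pair $(O^u,W)$ has law $\mu$.

By the chain rule, the joint law of $(O^1,\dots,O^b,W)$ has relative entropy at most $b\,\mathrm{KL}(\mu)$. The same bound then holds for the marginal law of $(O^1,\dots,O^b)$, and, on average, for the conditional law of $W$ given these matrices.

Player $l$ speaks first and does not see $O_l$. Its announcement $\omega$ is thus a function of $W$, and is the same for all $b$ copies. Let $\mu'$ be the law of $W$ given $(O^1,\dots,O^b,\omega)$. Conditioning on $\omega$ raises the expected relative entropy by a conditional mutual information, which is at most $tC$. Therefore
$$\mathbb E\,\mathsf c_{l+1}=\frac{\mathbb E\,\mathrm{KL}(\mu')}{bt}\le\mathsf c_l+\frac Cb. \tag{1}$$

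The new protocol treats $O^1,\dots,O^b$ and $\omega$ as constants. Players $l+1,\dots,T$ run the old protocol in parallel on the $b$ inputs $(O^u,W)$, using $\omega$ as the first announcement. Player $j$ does not need $O_j$ for this, and announces at most $btC$ bits. Under $\mu'$, the constant $\omega$ is almost surely the true announcement. The parallel runs therefore produce the true outputs $Y^u$. The new output is $Y'=[Y^1,\dots,Y^b]$.

With $V=[O^1X,\dots,O^bX]$ we have
$$\frac1{bt}\,\mathbb E\big\langle Y',\;O_TG_T\cdots O_{l+1}G_{l+1}V\big\rangle=\mathsf s_l .$$
Let $\tilde V$ be the contraction nearest to $V$, and set $X'=G_{l+1}\tilde V$. Replacing $V$ by $\tilde V$ changes the left side by at most $\mathbb E\|V-\tilde V\|_F/\sqrt{bt}$. Lemmas 3 and 4 then give
$$\mathbb E\,\mathsf s_{l+1}\ge\mathsf s_l-\sqrt{b^l/D}-10\sqrt{(\mathsf c_l+1)/D}. \tag{2}$$

*Third step: The last player.* At stage $T$, the only remaining player sees nothing, so $Y$ is constant. The function $O_T\mapsto\langle Y,O_TX\rangle$ has Haar mean zero and is $\sqrt t$-Lipschitz. Lemma 3 gives $\mathsf s_T\le10\sqrt{(\mathsf c_T+1)/D}$.

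By (1), $\mathbb E\mathsf c_l\le1+TC/b$ for all $l$. Summing (2) and applying Jensen's inequality proves the bound. For the last assertion, choose $b$ with $C/(bD)\to0$ and $b^{T-1}/D\to0$. ∎

### B.3 The Hard Inputs

Fix $L$, and let $e_0,\dots,e_L$ be the standard basis of $\mathbb R^{L+1}$. Let $B$ be a fixed bidiagonal matrix with rows
$$\beta_le_{l-1}^\top+\beta_l'e_l^\top\quad(1\le l\le L),\qquad\text{and}\qquad\beta_{L+1}e_L^\top .$$
Put $d_0=\lfloor d/(L+2)\rfloor$, and choose disjoint groups $0,\dots,L$ of $d_0$ columns each. Draw independent Haar matrices $P_l,Q_l\in SO(d_0)$ for $l\in[L]$.

*Layer $l$* of $A$ consists of $d_0$ rows, which contain $\beta_lP_l$ in column group $l-1$ and $\beta'_lQ_l$ in column group $l$. A further $d_0$ rows contain $\beta_{L+1}I$ in group $L$. All other entries are zero. In Theorems 2 and 3 we add $k$ more fixed rows. For large $d$, at most $d\le s$ rows are nonzero, so we may distribute them among the blocks as we wish.

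Define $W_0=I$, $W_l=Q_l^\top P_lW_{l-1}$ and $\mathcal W=\operatorname{diag}(W_0,\dots,W_L)$. Since $Q_lW_l=P_lW_{l-1}$, the rows described so far give, on the columns in use,
$$M=\mathcal W\,(B^\top B\otimes I)\,\mathcal W^\top. \tag{3}$$
Let $x_0$ be the first coordinate vector of $\mathbb R^{d_0}$.

Call a word $w\in[q]^T$ *coverable* if it can be cut into at most $R$ consecutive segments, each with all of its letters in a single $S_i$.

**Lemma 6.** Fix $1\le N<L$ and $c\in\mathbb R^{L+1}$, and let $u=\mathcal W(c\otimes x_0)$. Suppose that block $a$ contains $n_{l,a}$ rows of layer $l$, where each $n_{l,a}$ is zero or at least $d_0/(2q)$. Let $\pi$ be the probability that a word of length $N+1$ is coverable, when its letters are independent with $\Pr(w_l=a)=n_{l,a}/d_0$. Let $\hat Z$, with $k$ orthonormal columns, be the output of an $R$-round protocol with a fixed start and $C=o(d^{1+1/N})$ bits. Then
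$$\mathbb E\big\|(I-\hat Z\hat Z^\top)u\big\|^2\ge(1-\pi)\sum_{l>N}c_l^2-o(1),$$
uniformly over protocols and assignments of rows.

*Proof.* Put $T=N+1$.

*First step: Decompose along words.* Let $\Pi_{l,a}$ be the coordinate projector onto the rows of layer $l$ that lie in block $a$. Then $W_Tx_0=\sum_{w\in[q]^T}x_w$, where
$$x_w=Q_T^\top\Pi_{T,w_T}P_T\cdots Q_1^\top\Pi_{1,w_1}P_1x_0 .$$
Since the $P_l$ are independent and Haar, $\mathbb E\|x_w\|^2=\prod_ln_{l,w_l}/d_0$. We discard the words for which this product is zero.

Replace each $Q_l$ by $\big(\bigoplus_aO_{l,a}\big)^\top Q_l$, where $O_{l,a}$ is a new independent Haar rotation on the range of $\Pi_{l,a}$. This does not change the law of the input. Only block $a$ depends on $O_{l,a}$.

If $w_l\ne w'_l$, then $x_w$ is linear in the mean-zero matrix $O_{l,w_l}$, while $x_{w'}$ does not involve it. Hence $\mathbb E\langle x_w,x_{w'}\rangle=0$ for $w\ne w'$.

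The part of $u$ in column groups $T,\dots,L$ equals $\Gamma W_Tx_0$. Here $\Gamma$ is $(\sum_{l>N}c_l^2)^{1/2}$ times an isometry, and it depends only on layers after $T$. Write $u=u'+u''$, where $u''$ is the sum of $\Gamma x_w$ over the words that are not coverable. Then
$$\mathbb E\|u'\|^2=\|c\|^2-(1-\pi)\sum_{l>N}c_l^2. \tag{4}$$

*Second step: Order the messages.* Fix a word $w$ that is not coverable. Condition on all the random matrices except $O_l:=O_{l,w_l}$ for $l\in[T]$.

Put $t_0=0$. Let $t_r$ be the largest $t\le T$ such that $w_{t_{r-1}+1},\dots,w_t$ lie in a single $S_i$. Then $t_R<T$.

By maximality of $t_r$, every worker lacks the block $w_l$ for some $l$ with $t_{r-1}+1\le l\le t_r+1$. Its data do not depend on that $O_l$, so they are known to player $l$ of Lemma 5. Assign the worker's round-$r$ message to this player.

Messages of round $r$ go to players at most $t_r+1$, and messages of later rounds go to players at least $t_r+1$. The players can therefore speak in order, each computing its assigned messages round by round. Player $T$ knows all the messages and can compute $\hat Z$.

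*Third step: Apply Lemma 5.* Under this conditioning, $x_w$ is a fixed isometry applied to $O_TG_T\cdots O_1G_1$, for fixed contractions $G_l$. The rotations have dimension at least $d_0/(2q)$. Lemma 5, applied to each column of $\hat Z$, gives $\mathbb E\|\hat Z^\top\Gamma x_w\|=o(1)$.

There are at most $q^T$ words, so $\mathbb E\|\hat Z^\top u''\|=o(1)$. The norms of $u'$ and $u''$ are bounded independently of $d$. Hence $\mathbb E\|\hat Z^\top u\|^2\le\mathbb E\|u'\|^2+o(1)$. Combine this with (4) and $\|u\|=\|c\|$. ∎

**The cyclic assignment.** A placement of depth $p$ has $p+1$ blocks that no worker stores together. Put whole layers into these blocks in cyclic order. The word in Lemma 6 is then deterministic, and no $p+1$ consecutive letters lie in one $S_i$. For $N=Rp$ this gives $\pi=0$.

### B.4 Proofs of Theorems 1, 2 and 3

*Proof of Theorem 1.* For the upper bound, run Algorithm 1 with the optimal polynomial of degree $Rp$. All messages lie in a ball whose radius does not depend on $d$. Rounding them to a $\delta$-net of this ball costs $O(d\log(1/\delta))$ bits and changes the output by $O(\delta)$. Since $C/d\to\infty$, we may let $\delta\to0$.

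For the lower bound, let $\nu$ have $L+1$ atoms. If $L\le Rp$, then $E_{Rp}(f,\nu)=0$ and there is nothing to prove. Otherwise, let $\psi_0,\dots,\psi_L$ be the orthonormal polynomials of $\nu$. Let $\mathcal J$ be the matrix of multiplication by $x$ in this basis. It is tridiagonal and positive semidefinite, so Cholesky factorization gives $\mathcal J=B^\top B$ with $B$ as in Section B.3.

Take $z=e_0\otimes x_0$. By (3), the input has spectral measure $\nu$ and $\|M\|=\max\operatorname{supp}\nu$. Moreover,
$$f(M)z=\mathcal W(c\otimes x_0),\qquad c_l=\langle f,\psi_l\rangle_{L^2(\nu)} .$$
The error of an output $y$ is at least the distance from $f(M)z$ to a line through $0$ and $y$. Apply Lemma 6 with $k=1$ and the cyclic assignment. The mean-square error is at least
$$\sum_{l>Rp}c_l^2-o(1)=E_{Rp}(f,\nu)^2-o(1).$$
This holds on average over our inputs, and hence in the worst case. ∎

*Proof of Theorem 2.* For the upper bound, let $\phi(x)$ be the Chebyshev polynomial of degree $Rp$ evaluated at $2x-1$. Then $|\phi|\le1$ on $[0,1]$, and $\phi\ge\max(1,\rho^{-Rp}/2)$ on $[1+\gamma,\infty)$. The tangent of the largest angle between $\phi(M)Z_0$ and $U_k$ is thus at most $2\rho^{Rp}\tan\theta_0$. The smallest singular value of $\phi(M)Z_0$ is at least $\cos\theta_0$, so rounding as above changes the subspace by $o(1)$.

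For the lower bound, fix $L>Rp$ and define $v\in\mathbb R^{L+1}$ by
$$v_l=\rho^{l-1}\quad(l\ge1),\qquad v_0=\frac{\|(v_1,\dots,v_L)\|}{\tan\theta_0}\ge\frac1\rho .$$
Take $\beta_1=1/(2\rho v_0)\le1/2$ and $\beta_{L+1}=\sqrt{1+\rho}/2$. Let all other $\beta_l$ and all $\beta'_l$ equal $1/2$. The matrix $B^\top B$ is entrywise nonnegative with row sums at most one, so $\|B^\top B\|\le1$.

We have $(Bv)_l=\rho^{l-2}(1+\rho)/2$ for $l\in[L]$, and $(1+\rho)^2/(4\rho)=1+\gamma$. It follows that
$$(B^\top Bv)_l=(1+\gamma)v_l\quad(l\ge1),\qquad (B^\top Bv)_0=\beta_1^2(1+\rho)v_0 .$$
With $\lambda=1+\gamma-\beta_1^2(1+\rho)>0$, this reads
$$(B^\top B+\lambda e_0e_0^\top)v=(1+\gamma)v .$$

Let $X_0$ consist of the first $k$ coordinate vectors of $\mathbb R^{d_0}$, and put $Z_0=e_0\otimes X_0$. Add the $k$ rows $\sqrt\lambda\,Z_0^\top$ to $A$. The columns of $\mathcal W(v\otimes X_0)$ are now eigenvectors of $M$ with eigenvalue $1+\gamma$. Since $M$ is a rank-$k$ update of a contraction, $\sigma_{k+1}\le1$. These columns therefore span $U_k$, and all their principal angles with $Z_0$ equal $\theta_0$.

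Apply Lemma 6 with $c=v/\|v\|$ and the cyclic assignment. The vector $u$ is a unit vector in the span of $U_k$, so
$$\mathbb E\operatorname{dist}(\hat Z,U_k)^2\ge\sin^2\theta_0\,\frac{\rho^{2Rp}-\rho^{2L}}{1-\rho^{2L}}-o(1).$$
Let $d\to\infty$, and then $L\to\infty$. ∎

*Proof of Theorem 3.* Use the same inputs with $L>N=R\bar p$, and condition on the permutation. Each ratio $n_{l,a}/d_0$ tends to $1/q$ in probability. Lemma 6 therefore applies with probability tending to one, and $\pi$ tends to its value for a uniform word.

If a word is coverable, so is its prefix of length $N$. There are at most $\binom{N+R}{R}\le(\mathrm e(\bar p+1))^R$ ways to cut this prefix, and at most $m^R$ ways to choose the workers. For a uniform word, each choice succeeds with probability at most $\alpha^N$. The limit of $\pi$ is thus at most
$$\big(\mathrm e(\bar p+1)m\alpha^{\bar p}\big)^R\le\tfrac14 .$$
The proof finishes as for Theorem 2, with an additional factor $3/4$ in the mean-square error. ∎

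### B.5 Proof of Theorem 4

Under a code, almost all workers may see any given change of the input, so we cannot hide a layer from many of them at once. We use instead a combination of changes in several layers whose joint effect vanishes for every worker.

We need the theorem of Flanders (1962): if $t\le D$, a linear space of real $D\times t$ matrices, all of rank at most $j$, has dimension at most $jD$.

*Proof of part (a).* Put $h=\lfloor\log m/\log(1/\alpha)\rfloor+1$, so that $m\alpha^h<1$. Suppose that $T>Rh$. Let $C$ be the number of reals sent, and let $(A^*,z^*)$ lie in the open set where the protocol is correct. Put
$$d_0=\Big\lfloor \frac d{q'(T+1)}\Big\rfloor,\qquad b=\big\lfloor(d_0/2)^{1/T}\big\rfloor .$$
Then $C=o(bd_0)$.

*First step: An algebra of infinitesimals.* The spaces $\mathcal C_i^{\otimes h}$ have total dimension at most $m(\alpha qq')^h<(qq')^h$. Some nonzero tensor $\tau\in(\mathbb R^{qq'})^{\otimes h}$ is therefore orthogonal to all of them. Choose grid cells $a_1,\dots,a_h$ with $\tau_{a_1\cdots a_h}\ne0$, and extend them periodically to $a_1,\dots,a_T$.

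Introduce commuting variables $\varepsilon_0,\dots,\varepsilon_T$ and $\xi_{l,a,u}$. Here $l\in[T]$ is the *layer*, $a$ is a cell, and $u\in[b]$. For $r\in[R]$, *window $r$* consists of layers $(r-1)h+1,\dots,rh$. Let $\mathcal A$ be the real algebra generated by these variables, subject to three kinds of relations:

- $\varepsilon_j^2=0$ for every $j$.
- Any product of two $\xi$-variables of the same layer is zero.
- For every window $l_1<\dots<l_h$, all $u_1,\dots,u_h$, and every tensor $\zeta\perp\tau$,
$$\sum_{a'_1,\dots,a'_h}\zeta_{a'_1\cdots a'_h}\,\xi_{l_1,a'_1,u_1}\cdots\xi_{l_h,a'_h,u_h}=0 .$$

The algebra is graded by the set of $\varepsilon$-variables and the set of layers that occur in a monomial. For each choice of $u_1,\dots,u_h$, the last relation reduces the products over a full window to a one-dimensional space. It has two consequences.

- (i) The monomials $\varepsilon_0\cdots\varepsilon_T\prod_l\xi_{l,a_l,u_l}$, for $u\in[b]^T$, are linearly independent, because $\tau_{a_1\cdots a_h}\ne0$.
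- (ii) Fix a worker $i$. A product of elements $\sum_ac_a\xi_{l,a,u}$ with $c\in\mathcal C_i$, taking one from each layer of a window, is zero.

All the variables are nilpotent. A smooth function can therefore be evaluated at a real point plus a nilpotent perturbation, using its finite Taylor expansion. This evaluation respects composition, and it respects identities that hold near the real point. In particular, the protocol remains correct on such perturbations of $(A^*,z^*)$.

*Second step: The perturbation.* In every cell, mark the same row groups $1,\dots,T$ and column groups $0,\dots,T$, each of size $d_0$. Write $a_l=(i_l,j_l)$, and put $j_0=1$. Define:

- $F_l$, the matrix with an identity in row group $l$ and column group $l-1$ of cell $(i_l,j_{l-1})$;
- $F_{l,a}(H)$, the matrix with $H^\top$ in row group $l$ and column group $l$ of cell $a$;
- $x_0$, a unit vector supported on column group $0$ of grid column $j_0$.

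Their other entries are zero. For $d_0\times d_0$ matrices $H_{l,u}$ to be chosen, take $z=z^*+\varepsilon_0x_0$ and
$$A^{(l)}=A^*+\sum_{j=1}^T\varepsilon_jF_j+\sum_{j\le l}\sum_{a,u}\xi_{j,a,u}F_{j,a}(H_{j,u}).$$

Let $\Delta=A^{(T)}-A^*$. Consider the component of $\phi(M)z$ that contains every $\varepsilon_j$ and every layer. It has degree $2T+1$, so it equals $\varepsilon_0(\Delta^\top\Delta)^Tx_0$ times the leading coefficient of $\phi$. In this product, any step back to an earlier group repeats an $\varepsilon_j$ or a layer, and gives zero. The part of the product in column group $T$ of grid column $j_T$ is therefore
$$\varepsilon_0\cdots\varepsilon_T\sum_{u\in[b]^T}\Big(\prod_l\xi_{l,a_l,u_l}\Big)H_{T,u_T}\cdots H_{1,u_1}x_0. \tag{5}$$

*Third step: Choose the matrices.* Let $\mathcal X_l$ be the span of the vectors $H_{l,u_l}\cdots H_{1,u_1}x_0$. We choose the matrices layer by layer, maintaining two properties:

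- (I) On input $A^{(l)}$, the messages of each round $r$ involve no layer beyond $rh$.
- (II) $\dim\mathcal X_l\ge(b/2)^l$.

Both hold for $l=0$. Suppose that they hold for $l-1$. Property (I) is automatic for rounds with $rh\ge l$. So consider a scalar message $g$ of worker $i$ in a round $r$ with $rh<l$.

Let $\partial_{a,H}g$ be the derivative of $g$ along the change of storage caused by $F_{l,a}(H)$, with its other arguments held fixed. Evaluate it on input $A^{(l-1)}$. The result is a polynomial in the $\varepsilon_j$, in the elements $\sum_ac_a\xi_{j,a,u}$ with $c\in\mathcal C_i$ and $j<l$, and in the messages of earlier rounds.

By (I), those messages do not involve window $r$. By (ii), every surviving monomial then omits a layer of window $r$. It uses at most $l-2$ layers, so the derivative lies in a fixed subspace of $\mathcal A$ of dimension $O(b^{l-2})$.

The derivative is linear in $H$. Requiring $\partial_{a,H}g=0$ for all cells $a$ and all such messages $g$ thus imposes $O(Cb^{l-2})$ linear conditions on $H$. Choose every $H_{l,u}$ to satisfy them.

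Products within layer $l$ vanish, so adding this layer affects each message only to first order. By induction on $r$, no message of a round with $rh<l$ changes. This gives (I).

For (II), let $t=\dim\mathcal X_{l-1}$. Since $C=o(bd_0)$, there are fewer than $td_0/4$ conditions when $d$ is large. Choose $H_{l,1},\dots,H_{l,b}$ in turn. The images of $\mathcal X_{l-1}$ chosen so far span a space of dimension at most $b^l\le d_0/2$. The quotient of $\mathbb R^{d_0}$ by this space has dimension $D\ge d_0/2\ge t$.

The admissible matrices induce a space of linear maps from $\mathcal X_{l-1}$ to the quotient, of dimension greater than $tD-td_0/4\ge tD/2$. By Flanders' theorem, one of these maps has rank greater than $t/2$. Each of the $b$ choices thus adds more than $t/2$ dimensions, which gives (II).

*Fourth step: The contradiction.* By (I), no message involves layer $T>Rh$, so the output does not involve it either. By (II) and (i), the expression (5) is nonzero, so $\phi(M)z$ does involve layer $T$. This contradicts the correctness of the protocol. ∎

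*Proof of part (b).* Put $p=\lceil2\alpha m\rceil$. Since $\lceil1/\alpha\rceil-1\ge1/(2\alpha)$, we can divide the workers into $p+1$ possibly empty groups, each with fewer than $1/\alpha$ members. The spaces $\mathcal C_i$ of group $j$ do not span $\mathbb R^q$. Choose a unit vector $\eta_j$ orthogonal to all of them.

Take a hard input of Theorem 1 or 2, with its layers assigned cyclically to $p+1$ auxiliary blocks $A'_1,\dots,A'_{p+1}\in\mathbb R^{s\times d}$. At most $s$ rows are nonzero in total, so we may give these blocks disjoint sets of nonzero rows. Define the actual blocks by
$$A_a=\sum_j\eta_j(a)A'_j .$$
The disjoint row supports give $A^\top A=\sum_jA_j'^\top A'_j$, so the target is unchanged. The storage of a worker in group $j$ does not depend on $A'_j$. The protocol can therefore be simulated on an auxiliary placement in which every worker misses one of the $p+1$ blocks. The lower bounds of Theorems 1 and 2 used only this property. ∎

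## C Related Work

Distributed PCA has mostly been studied for partitioned data with similar local matrices. The main approaches are one-shot averaging (Garber et al., 2017; Fan et al., 2019), local preconditioning (Garber et al., 2017; Chen et al., 2020), and local power iterations (Li et al., 2021). The last of these prompted our question. We ask for its factor-$p$ saving without similarity and without an error floor.

The idea of spending storage to merge iterations is not new. The matrix powers kernel replicates boundary data for sparse matrices (Demmel et al., 2008). For dense matrices, Haddadpour et al. (2018) and Dutta et al. (2020) give codes that evaluate several products in one round, using exponentially many workers. Theorem 4(a) shows that this growth is necessary for block codes when messages have nearly the size of a vector. Assigning each monomial to a party that sees all of its variables goes back to Håstad and Goldmann (1991). The placements of Lemma 2 are standard covering designs (Gordon et al., 1995). The tuple placement is the hypercube layout for joins (Afrati and Ullman, 2010; Beame et al., 2017).

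Krylov methods are known to be optimal or nearly optimal in matrix-vector query models (Nemirovsky, 1992; Simchowitz et al., 2018; Bakshi and Narayanan, 2023; Dereziński et al., 2026). Those bounds do not apply to workers that can inspect their own data. Arjevani and Shamir (2015) prove multi-round bounds for distributed optimization under a span condition, and Lee et al. (2017) allow extra copies of the data under a similar restriction. Solomonik et al. (2014) bound synchronization for fixed dependency graphs. Our tridiagonal template and its cyclic splitting come from this tradition. To our knowledge, Theorems 1–3 are the first tight round bounds for these problems that allow both overlapping data and arbitrary messages.

The players of Lemma 5 follow the number-on-the-forehead model of Chandra et al. (1983). The closest technical work is the pointer-jumping bound of Viola and Wigderson (2009). From it we take the idea of running many copies that share one message. Their pointers on $d$ vertices occupy only $O(d\log d)$ bits, so one message in our model could transmit them all. Lemma 5 replaces the pointers by rotations and keeps the copies nearly orthogonal, which gives a bound that is superlinear in $d$ and holds for approximate answers. Smooth protocols go back to Abelson (1980). The tensor relation of Section B.5 is what extends the elimination argument to coded storage in that model.
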